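\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\Cg}{\mathsf{C}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{Half a Bit of Binning: The Limit of Superposition Coding for the Gaussian Cognitive Z-Interference Channel at Very Strong Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the real Gaussian cognitive Z-interference channel with powers $P_1,P_2$ and interference gain $|a|\geq\sqrt{1+P_1}$, the range in which Vaezi and Vu stated that superposition coding achieves capacity. We write the cognitive codeword as an arbitrary function of the primary message plus one of $e^{nR_0}$ vectors assigned to the cognitive message, and ask for the smallest binning rate $R_0$ that reaches capacity. Additive superposition is the case $R_0=0$. In this range, we prove that such codes, with any codebooks and decoders, achieve the capacity region if and only if $|a|\geq\sqrt{P_1P_2}+\sqrt{1+P_1+P_1P_2}$. The stated result therefore fails below this threshold. On the other hand, a construction from linear codes achieves the whole region with half a bit of binning per channel use, although the bin rate of the usual dirty paper code is unbounded. A converse based on optimal transport shows that no smaller constant works for all parameters. In an explicit interval of gains below the threshold, we find the minimum binning rate exactly.
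\end{abstract}

\section{Introduction}
In a cognitive interference channel, two pairs share a medium and the second transmitter knows both messages in advance \cite{DMT}. It can use this knowledge by adding a copy of the primary codeword to its own, which is superposition coding. It can also keep a bin of codewords for each of its messages and select one that suits the primary codeword, as in dirty paper coding (DPC) \cite{Costa}. The two techniques together achieve the Gaussian capacity region at weak interference \cite{WVA,JV}. Further capacity regimes and constant-gap results appear in \cite{MYK,RTD1}.

In the Gaussian cognitive Z-interference channel (GCZIC), the only cross link goes from the cognitive transmitter to the primary receiver, with gain $a$. DPC remains optimal for $a^2\leq1+P_1/(1+P_2)$ \cite{RTD1,Jiang}. Vaezi and Vu \cite{VV} and Rini, Tuninetti and Devroye \cite{RTD2} found that superposition alone is optimal for
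\begin{align}
|a|\geq a^*\triangleq\sqrt{P_1P_2}+\sqrt{1+P_1+P_1P_2}.
\end{align}
Theorem 3 of \cite{VV} asserts the same for all $|a|\geq\sqrt{1+P_1}$, which is called very strong interference there, whereas \cite{RTD2} lists the gains between the two regimes as open.

In this paper we determine how far superposition coding can be pushed for $|a|\geq\sqrt{1+P_1}$, and how much binning has to be added where it fails. Comparing single-letter regions cannot settle this, because a superposition code may use lattices, rate splitting or non-Gaussian codebooks. We therefore define the binning rate of an arbitrary code and prove three results about it.

First, every code sequence that achieves a boundary point in an explicit arc has positive binning rate. The arc is nonempty exactly when $|a|<a^*$. Hence the threshold $a^*$ cannot be lowered by any additive superposition code, and \cite[Theorem 3]{VV} is false for every $\sqrt{1+P_1}\leq|a|<a^*$.

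Second, and this is our main result, the supremum of the necessary binning rate over all these channels and rate pairs is exactly half a bit. The bins of the usual dirty paper code have unbounded rate, so most of that binning can be replaced by superposition.

Finally, the usual bin rate is exactly minimal in an interval of gains below the threshold. It is also asymptotically minimal on part of the boundary at high power.

The closest converses that we know of are the estimation properties of optimal scalar broadcast codes \cite{BSPS} and the proofs of the corner point of the Gaussian interference channel \cite{PW,BPS}. The latter show that a maximal-rate code acts like Gaussian noise on an independent signal. Here the two added signals are dependent, and the amount of dependence is what we bound.

Section II gives the model and definitions. Section III presents the code construction and locates the boundary of the capacity region. Section IV bounds the binning rate from below, and Section V summarizes. The longer proofs are in the Appendix.

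\section{Channel model, definitions, and existing results}

\subsection{The channel and the binning rate}
The GCZIC is
\begin{align*}
Y_1=X_1+aX_2+Z_1,\qquad Y_2=X_2+Z_2,
\end{align*}
with memoryless $\mathcal N(0,1)$ noises. Changing the sign of $X_2$ if necessary, \emph{we assume throughout that $a\geq\sqrt{1+P_1}$}. Logarithms are natural, so half a bit is $\frac12\log2$. We write $\Cg(x)=\frac12\log(1+x)$ and $\bar\alpha=1-\alpha$.

The messages $M=(M_1,M_2)$ are independent and uniform. A code has deterministic encoders $X_1(m_1),X_2(m_1,m_2)\in\mathbb R^n$ with $E|X_i|^2\leq nP_i$, where $P_i>0$. Receiver $i$ decodes $M_i$. A sequence of codes achieves $(R_1,R_2)$ if its average error probability vanishes and its rates are at least $R_i-o(1)$.

\begin{defn}
A code has \emph{binning rate at most $R_0$} if
\begin{align}
X_2(m_1,m_2)=A(m_1)+G(m_1,m_2),\label{eq:def}
\end{align}
where $A$ is arbitrary and, for each $m_2$, the function $G(\cdot,m_2)$ takes at most $e^{nR_0}$ values. A \emph{superposition code} is a code with binning rate zero, that is, $X_2=A(m_1)+G(m_2)$.
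\end{defn}

Every code has the form \eqref{eq:def} with $R_0$ equal to its primary rate. Superposition codes include additive rate splitting with any number of layers, and time sharing with power control. Nothing is assumed about codebooks or decoders. Nonlinear symbolwise maps, such as modulo precoders, are not counted as superposition codes.

\subsection{The superposition region}
Gaussian superposition codes achieve the union over $\alpha\in[0,1]$ of the regions \cite[Lemma 2]{VV}
\begin{align}
R_1&\leq\Cg\big((\sqrt{P_1}+a\sqrt{\alpha P_2})^2\big),\qquad
R_2\leq\Cg(P_2)-\Cg(\alpha P_2),\nonumber\\
R_1+R_2&\leq\tfrac12\log\Sigma,\label{eq:sup}
\end{align}
where
\begin{align*}
w=\sqrt{\alpha P_1P_2},\qquad \Sigma=1+P_1+a^2P_2+2aw.
\end{align*}
For $\alpha<1$, the last constraint is redundant exactly when $a^2\geq1+P_1+2aw$.

\begin{defn}
We call $\alpha$ a \emph{binning point} if $\alpha<1$ and $a^2<1+P_1+2aw$.
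\end{defn}
\noindent Binning points exist if and only if $a<a^*$.

\subsection{A Gaussian reference model}
We use the partial DPC scheme of \cite{RTD1} with a particular precoding coefficient. Put
\begin{align*}
c&=w/P_1,& p&=\bar\alpha P_2,& \theta&=\big(\sqrt{\Sigma/(1+P_2)}-a\big)^+,\\
\xi&=w-\theta P_2,& \gamma&=\theta/\xi,& t&=c/(1+\gamma p),\\
\lambda&=c-t=\gamma pt,& g&=1+at,& I_0&=\Cg(\gamma^2t^2pP_1),\\
\sigma^2&=P_1e^{-2I_0},& x&=t^2\sigma^2,
\end{align*}
with $\gamma=0$ when $\theta=0$. We have $\theta>0$ exactly when $a^2<1+P_1+2aw$, and then
\begin{align}
\theta(2a+\theta)(1+P_2)=1+P_1+2aw-a^2\leq2aw.\label{eq:theta}
\end{align}
In that case $\theta(1+P_2)<w$, so $\xi>\theta$ and $0<\gamma<1$.

Let $S^*\sim\mathcal N(0,P_1)$ and $V^*\sim\mathcal N(0,p)$ be independent. Use $S^*$ and $X^*=cS^*+V^*$ as channel inputs, and let
\begin{align*}
U^*=X^*-tS^*=\lambda S^*+V^*.
\end{align*}
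Then $I_0=I(U^*;S^*)$ is the usual bin rate, while $\sigma^2$ and $x$ are the variances of $S^*$ and $X^*$ given $U^*$. Define
\begin{align}
R_1(\alpha)&=I(S^*;U^*,Y_1^*)=I_0+\Cg(g^2\sigma^2),\nonumber\\
R_2(\alpha)&=I(U^*;Y_2^*)-I_0=\Cg(P_2)-\Cg(x)-I_0,\label{eq:pair}
\end{align}
and $R_\Sigma(\alpha)=R_1(\alpha)+R_2(\alpha)$.

The coefficient is chosen so that
\begin{align}
\Phi=S^*-\theta X^*-\xi Z_2^*\quad\text{is independent of }(U^*,Y_2^*).\label{eq:orth}
\end{align}
Indeed $E[\Phi Y_2^*]=w-\theta P_2-\xi=0$, and $E[\Phi U^*]=0$ follows from
\begin{align*}
\theta=\frac{\gamma w}{1+\gamma P_2},\qquad
E[U^*S^*]=\frac{\gamma pw}{1+\gamma p},\qquad
E[U^*X^*]=\frac{p(1+\gamma P_2)}{1+\gamma p}.
\end{align*}
Consequently $E[U^*Y_1^*]=(a+\theta)E[U^*Y_2^*]$, and so
\begin{align}
I(U^*;Y_1^*)\geq I(U^*;Y_2^*).\label{eq:both}
\end{align}
If $\theta>0$, equality holds in \eqref{eq:both} and hence $R_\Sigma(\alpha)=\frac12\log\Sigma$.

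The lower bounds involve three more constants:
\begin{align*}
k=\frac{\gamma c^2}{1+\gamma p},\qquad d=\frac{P_1}{1+kP_1},\qquad g_0=g^2-\gamma t^2\geq1.
\end{align*}
Substitution gives
\begin{align}
\Cg(\gamma P_2)-\Cg(\gamma p)&=\Cg(kP_1)=I_0+\Cg(\gamma x),\label{eq:id1}\\
\Cg(g^2\sigma^2)-\Cg(\gamma x)&=\Cg(g_0d).\label{eq:id2}
\end{align}

\begin{defn}
The \emph{minimum binning rate} $\beta(\alpha)$ is the infimum of all $R_0$ such that codes of binning rate at most $R_0$ achieve $(R_1(\alpha),R_2(\alpha))$.
\end{defn}

\section{Inner and outer bounds}

\subsection{An inner bound with half a bit of binning}
\begin{thm}\label{thm:ach}
Let $a\geq\sqrt{1+P_1}$. If $\alpha$ is not a binning point, superposition codes achieve \eqref{eq:pair}. If it is a binning point, then
\begin{align*}
\beta(\alpha)\leq\min\{I_0,\ \tfrac12\log2\}.
\end{align*}
\end{thm}

The idea is to let the bins be cosets of one linear code, and to reserve an extra coset that carries no message. Precoding against $X_1(m_1)$ in the extra coset gives a word $B(m_1)$, and precoding in the coset of $m_2$ gives a word $U$. Their difference lies in a coset that depends only on $m_2$. Its power is $2p$, however strong the primary signal is, and a coset contains about $2^{n/2}$ such words. Thus
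\begin{align*}
X_2=(tX_1+B)+(U-B)
\end{align*}
has the required form. The details are in Appendix A.

Coset codes for precoding are well known \cite{ESZ,PP}. Using one linear code twice to control a difference goes back to K\"orner and Marton \cite{KM}, and to \cite{KP} for Gaussian sources.

\subsection{A matching outer bound}
From here on, except in Appendix A, entropies and mutual informations of blocks are divided by $n$. We set $\langle X,Y\rangle=\frac1nE[X^TY]$, with norm $\|\cdot\|$, and $\mmse(X|F)=\|X-E[X|F]\|^2$. All our converses use the following inequality, proved in Appendix B.

\begin{lem}\label{lem:ot}
Let $Q$ take finitely many values, let $D\in\mathbb R^n$ be a function of $Q$, and let $O=D+\Xi$. Suppose that, given each value of $Q$, the vector $\Xi$ has mean zero, finite second moment and finite differential entropy. If $F\to Q\to\Xi$ is a Markov chain, then
\begin{align*}
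\mmse(D|O,F)\leq\|\Xi\|^2-\frac1{2\pi e}\,e^{2h(\Xi|Q)-2I(Q;O|F)}.
\end{align*}
\end{lem}

For independent Gaussian $\Xi$ this is a known consequence of Stam's inequality, closely related to the single-crossing property \cite{GWSV}. We need it when $\Xi$ contains a codeword that depends on $Q$. It also matters that the power of $D$ does not appear, since $A$ in \eqref{eq:def} is unrestricted.

To measure codes against capacity we must know where the boundary lies. We know of no valid published converse for $\sqrt{1+P_1}\leq a<a^*$, so we prove one.

\begin{thm}\label{thm:cap}
For $a\geq\sqrt{1+P_1}$, the capacity region is the union over $\alpha\in[0,1]$ of the rectangles $[0,R_1(\alpha)]\times[0,R_2(\alpha)]$.
\end{thm}

The proof, in Appendix C, combines correlated noises \cite{Sato} with an auxiliary receiver in the spirit of \cite{GN}. Its equality conditions are the starting point of the next section.

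\section{The minimum binning rate at very strong interference}

\subsection{A lower bound for all codes}
\begin{thm}\label{thm:low}
For $a\geq\sqrt{1+P_1}$ and every binning point $\alpha$,
\begin{align}
\beta(\alpha)\geq\Cg\left(\frac{\lambda^2d}{p+1/\gamma+\lambda^2/g_0}\right)>0.\label{eq:low}
\end{align}
\end{thm}

The proof, in Appendix D, uses the small size of the bins twice. Let $V=X_2-E[X_2|M_1]$. Since $G$ reveals little about $M_1$, Lemma \ref{lem:ot} shows that $G$ gives a good estimate of $V$. An optimal code has $X_2-tX_1\approx\lambda X_1+V$. An observer who knows $X_2-tX_1$ and $M_2$ therefore learns much about $X_1$ from $G$, and this requires large bins.

\begin{cor}\label{cor:thr}
Let $a\geq\sqrt{1+P_1}$. Superposition codes achieve the pair \eqref{eq:pair} if and only if $\alpha$ is not a binning point. They achieve the whole capacity region if and only if $a\geq a^*$. The same statements hold for codes with binning rate $o(1)$.
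\end{cor}

\noindent This is immediate from Theorems \ref{thm:ach}--\ref{thm:low}. In particular, \eqref{eq:sup} is strictly smaller than the capacity region for $\sqrt{1+P_1}\leq a<a^*$, contrary to \cite[Theorem 3]{VV}. The proof there discards parameter values of an outer bound because one of their constraints is tighter than the corresponding constraint of the inner bound. The outer bound is a union, however, and those values relax another constraint.

For example, take $P_1=P_2=6$ and $a=4$, as in \cite[Fig. 5]{VV}. Every $\alpha\in(9/256,1)$ is a binning point. For $\alpha=1/4$, the pair \eqref{eq:pair} is approximately $(2.395,1.099)$ bits. At this value of $R_2$, region \eqref{eq:sup} requires $R_1<2.34$ bits.

\subsection{Half a bit cannot be improved}
\begin{thm}\label{thm:half}
The supremum of $\beta(\alpha)$ over $P_1,P_2>0$, $a\geq\sqrt{1+P_1}$ and $\alpha\in[0,1]$ equals $\frac12\log2$. More precisely, fix $P_1$, $a$ and $\alpha\in(0,1)$, and let $\tau=\alpha/\bar\alpha$. Then
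\begin{align}
\liminf_{P_2\to\infty}\beta(\alpha)\geq\Cg\Big(\frac{\alpha}{1+\tau/P_1}\Big),\qquad
\lim_{P_2\to\infty}I_0=\frac12\log\frac1{1-\alpha}.\label{eq:high}
\end{align}
\end{thm}

\begin{proof}
As $P_2\to\infty$ we have $w\to\infty$, so $\alpha$ is eventually a binning point. Also $\theta\to0$, so \eqref{eq:theta} gives $\theta P_2/w\to1$. Hence
\begin{align*}
\gamma P_2=\frac{\theta P_2}{w-\theta P_2}\to\infty.
\end{align*}
It follows that $\lambda^2P_1/p\to\tau$, $kP_1\to\tau$ and $d\to\bar\alpha P_1$. Now \eqref{eq:high} follows from \eqref{eq:low}, $g_0\geq1$ and $I_0=\Cg(\lambda^2P_1/p)$. Letting $P_1\to\infty$ with $a=\sqrt{1+P_1}$, and then $\alpha\to1$, shows that the supremum is at least $\Cg(1)$. Theorem \ref{thm:ach} gives the reverse inequality.
\end{proof}

Thus, for $\alpha>1/2$ and large $P_2$, the usual bin rate $I_0$ is larger than necessary, and the excess is unbounded as $\alpha\to1$.

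\subsection{Exact values}
When $I_0$ is small, no choice of $A$ reduces it.

\begin{thm}\label{thm:exact}
Let $a\geq\sqrt{1+P_1}$.
\begin{enumerate}
\item If $a^2\geq1+P_1+\frac53a\sqrt{\alpha P_1P_2}$, then $\beta(\alpha)=I_0$. In particular, $\beta(\alpha)=I_0$ for every $\alpha$ if $a^2\geq1+P_1+\frac53a\sqrt{P_1P_2}$.
\item Fix $P_1$, $a$ and $\alpha\in(0,1/3)$ such that $4\tau^2(1+(1+\tau)/P_1)<1$, where $\tau=\alpha/\bar\alpha$. For all sufficiently large $P_2$,
\begin{align*}
I_0-\Cg(\tau/P_1)\leq\beta(\alpha)\leq I_0.
\end{align*}
\end{enumerate}
\end{thm}

The proof is in Appendix E. For $P_1=P_2=6$, the first part determines $\beta$ on the whole boundary for $a\geq10.66$, while $a^*\approx12.56$. For each $\alpha<1/3$, the condition of the second part holds once $P_1$ is large.

\section{Summary}
At very strong interference, additive superposition achieves the capacity region of the GCZIC exactly for $|a|\geq a^*$. Below this gain, exponentially large bins are necessary on part of the boundary. Their rate never needs to exceed half a bit, and this constant is the best possible. Table \ref{tab} collects the results.

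The exact value of $\beta$ in the third row remains open. Our bounds suggest the limit $\frac12\log\min\{2,1/(1-\alpha)\}$ as $P_2\to\infty$ and then $P_1\to\infty$. We have proved this only for $\alpha<1/3$ and in the further limit $\alpha\to1$.

\begin{table}[h]
\renewcommand{\arraystretch}{1.3}
\caption{Minimum binning rate for $\alpha<1$, with $w=\sqrt{\alpha P_1P_2}$}\label{tab}
\centering
\begin{tabular}{|c|c|c|}
\hline
\bfseries Range of $a^2-1-P_1$ & $\beta(\alpha)$ & \bfseries Reference\\
\hline\hline
$[2aw,\infty)$ & $0$ & \cite{VV}, \cite{RTD2}\\ \hline
$[\frac53aw,2aw)$ & $I_0>0$ & Theorem \ref{thm:exact}\\ \hline
$[0,\frac53aw)$ & between \eqref{eq:low} and $\min\{I_0,\frac12\log2\}$ & Theorems \ref{thm:ach}, \ref{thm:low}\\ \hline
supremum over all parameters & $\frac12\log2$ & Theorem \ref{thm:half}\\ \hline
\end{tabular}
\end{table}

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:ach}}
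If $\alpha$ is not a binning point, then $t=c$, $I_0=0$, and \eqref{eq:pair} lies in \eqref{eq:sup}. Assume now that $\alpha$ is a binning point, and fix a small $\varepsilon>0$.

\subsubsection{Finite alphabets}
Let $S$ be a finite quantization of $S^*$ with $ES^2\leq P_1$, and let $V'$ be an independent copy of $V^*$. Obtain $U$ and $B$ from $\lambda S+V^*$ and $\lambda S+V'$ by rounding to $\delta\mathbb Z$ and clipping at a large level. Then $U$ and $B$ are conditionally i.i.d.\ given $S$, and $I(U;S)\leq I_0$.

Without clipping, $H(U|S)\geq\frac12\log(2\pi ep/\delta^2)$, and clipping at a large level changes this entropy arbitrarily little. The maximum entropy bound for integer variables gives
\begin{align*}
H(U-B)\leq\tfrac12\log\Big(2\pi e\big[(\sqrt{2p}/\delta+1)^2+\tfrac1{12}\big]\Big).
\end{align*}
Scale $S,U,B$ and the grid by a factor close to one, so that the inputs $X_1=S$ and $X_2=U+tS$ satisfy the power constraints strictly. Mutual information is lower semicontinuous under weak convergence. By \eqref{eq:both}, a fine enough approximation therefore satisfies
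\begin{align*}
H(U-B)-H(U|S)&\leq\tfrac12\log2+\varepsilon,\\
H(U|S)-H(U|Y_j)&\geq R_2(\alpha)-\varepsilon,\quad j=1,2,\\
I(S;U,Y_1)&\geq R_1(\alpha)-\varepsilon.
\end{align*}

\subsubsection{Code construction and encoding}
Identify the grid with $\mathbb Z$. Choose a prime $q$ such that reduction modulo $q$ is injective on the alphabets of $U$ and $U-B$. Draw a uniform matrix $\mathbf H\in\mathbb F_q^{\ell\times n}$ with $\frac\ell n\log q\to H(U|S)-\varepsilon$. Independently draw uniform syndromes $s_0$ and $s(m_2)$, and i.i.d.\ codewords $S^n(m_1)$.

For each $m_1$, draw $B^n(m_1)$ from $\prod_iP_{U|S}(\cdot|S_i(m_1))$ conditioned on having syndrome $s_0$. For each pair of messages, independently draw $U^n(m_1,m_2)$ from the same law conditioned on having syndrome $s(m_2)$. If a conditioning event has probability zero, omit the conditioning.

Let $\mathcal G(m_2)$ list the sequences that are typical for $U-B$ and have syndrome $s(m_2)-s_0$. With a small typicality parameter, its expected size is at most $e^{n(\frac12\log2+3\varepsilon)}$. Truncate it to $e^{n(\frac12\log2+4\varepsilon)}$ entries and add the zero vector. By Markov's inequality, a given list is truncated with vanishing probability.

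The primary transmitter sends $S^n(m_1)$. The cognitive transmitter sends $A+G$, where $A=tS^n(m_1)+B^n(m_1)$. Here $G=U^n-B^n$ if this vector is in $\mathcal G(m_2)$, and $G=0$ otherwise. For large $n$, the binning rate is at most $\frac12\log2+5\varepsilon$.

\subsubsection{Decoding}
Receiver $j$ looks for a unique pair $(m_2,u^n)$ such that
\begin{align*}
\mathbf Hu^n=s(m_2),\qquad \prod_iP_{U|Y_j}(u_i|Y_{ji})\geq e^{-n(H(U|Y_j)+\varepsilon)}.
\end{align*}
Receiver 1 then decodes $m_1$ by treating $(u^n,Y_1^n)$ as the output of the memoryless channel $P_{UY_1|S}$.

\subsubsection{Error analysis}
We use the change of measure of \cite{YAG}. Fix the transmitted messages. Consider the ideal law under which $(S^n,B^n,U^n)$ is i.i.d.\ and independent of $\mathbf H$, with $s_0=\mathbf HB^n$ and $s(m_2)=\mathbf HU^n$.

The hashing rate is below $H(U|S)$. By the leftover hash lemma \cite{HILL}, each syndrome is uniform given $(S^n,\mathbf H)$, up to vanishing expected total variation. The two syndromes are conditionally independent, so the same holds for the pair. Given the syndromes and $(S^n,\mathbf H)$, the ideal and actual laws of $(B^n,U^n)$ agree. We may therefore compute error probabilities under the ideal law.

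Under this law $U^n-B^n$ is typical with high probability, so $X_2^n=U^n+tS^n$ with high probability. At most $e^{n(H(U|Y_j)+\varepsilon)}$ sequences pass the likelihood test, and the true one passes with high probability. A wrong pair passes the syndrome test with probability $q^{-\ell}$: for a wrong message because its syndrome is independent and uniform, and for the right message because $\mathbf H(u^n-U^n)$ is uniform.

The first stage thus succeeds for $R_2<R_2(\alpha)-3\varepsilon$. The other primary codewords are independent of $(U^n,Y_1^n)$, so the second stage succeeds for $R_1<R_1(\alpha)-\varepsilon$.

Count it as an error also if an empirical power exceeds a fixed level strictly between its nominal value and $P_i$. Some realization of the code has vanishing error probability. Since the alphabets are bounded, it meets the power constraints for large $n$. A diagonal sequence with $\varepsilon\to0$ gives $\beta(\alpha)\leq\frac12\log2$.

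Taking $B=0$ and $s_0=0$ instead, the lists have rate $I(U;S)+O(\varepsilon)$. This gives $\beta(\alpha)\leq I_0$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:ot}}
Let $\mathcal W$ be the quadratic Wasserstein distance divided by $\sqrt n$, let $\KL$ be relative entropy divided by $n$, and let $\Gamma_v=\mathcal N(0,vI_n)$. We use three published facts about laws on $\mathbb R^n$ with finite second moments.

\begin{enumerate}
\item[(T1)] A law with a density can be mapped to any other law by the gradient of a convex function. Any coupling given by such a gradient is optimal for $\mathcal W$ \cite{Brenier,Villani}.
\item[(T2)] If $\mu$ has mean zero, then $\mathcal W^2(\mu,\nu)\leq2\KL(\mu\|\Gamma_1)+2\KL(\nu\|\Gamma_1)$ \cite[Theorem 1.1]{Fathi}. This includes Talagrand's inequality $\mathcal W^2(\nu,\Gamma_v)\leq2v\KL(\nu\|\Gamma_v)$.
\item[(T3)] If $\mu$ and $\nu$ are both convolutions with $\Gamma_1$, then $|h(\mu)-h(\nu)|\leq\mathcal W(\mu,\nu)$. This is the HWI inequality for Lebesgue measure \cite{OV}, \cite[Corollary 20.13]{Villani}, since both laws have Fisher information at most $n$.
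\end{enumerate}

Expanding both sides of (T2) shows that an optimal coupling satisfies $\langle X,Y\rangle\geq h(X)+h(Y)-\log2\pi$ when $EX=0$. Rescale both vectors to have entropy $\frac12\log2\pi e$. This gives
\begin{align}
\langle X,Y\rangle\geq\frac{e^{h(X)+h(Y)}}{2\pi e}.\label{eq:corr}
\end{align}

Suppose first that $F$ is constant. Let $\psi$ be the gradient of a convex function with $\psi(O)\sim\Gamma_1$. Given $Q$, the vector $\psi(O)=\psi(\Xi+D)$ is the gradient of a convex function of $\Xi$, so the two are optimally coupled. By \eqref{eq:corr} and Jensen's inequality,
\begin{align*}
\|E[\Xi|O]\|\geq\langle\Xi,\psi(O)\rangle
\geq\frac{e^{h(\Xi|Q)+h(\psi(O)|Q)}}{2\pi e}
\geq\frac{e^{h(\Xi|Q)-I(Q;O)}}{\sqrt{2\pi e}}.
\end{align*}
The claim follows from $\mmse(D|O)=\mmse(\Xi|O)=\|\Xi\|^2-\|E[\Xi|O]\|^2$. For general $F$, apply this given each value of $F$ and use Jensen's inequality again. \hfill$\square$

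\medskip
If $D$ is a function of $M$ and $Z\sim\Gamma_1$ is independent of $(M,F)$, the maximum entropy bound and Lemma \ref{lem:ot} give, respectively,
\begin{align}
I(M;D+Z|F)&\leq\Cg(\mmse(D|F)),\label{eq:G}\\
I(M;D+Z|F)&\geq-\tfrac12\log\big(1-\mmse(D|D+Z,F)\big).\label{eq:S}
\end{align}

\subsection{Proof of Theorem \ref{thm:cap}}
Achievability is Theorem \ref{thm:ach}. Below, $\lesssim$, $\gtrsim$ and $\simeq$ denote relations that hold up to an additive $o(1)$ as $n\to\infty$.

Fix $\alpha\in(0,1]$ and a code sequence with vanishing error probability whose sum rate is
\begin{align*}
\gtrsim R_\Sigma(\alpha)=\Cg(P_2)+\Delta,\qquad\text{where }\Delta=\Cg(g^2\sigma^2)-\Cg(x).
\end{align*}
We show that its cognitive rate is $\lesssim R_2(\alpha)$. Write
\begin{align*}
S=X_1,\quad X=X_2,\quad X_0=E[X|M_1],\quad V=X-X_0,\quad U=X-tS.
\end{align*}

The joint law of the two noises does not affect either receiver. Take independent standard Gaussian vectors $N,N',Z'$, put $r=t/g<1$, and let
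\begin{align*}
J&=\sqrt\gamma X+N,& J'&=\sqrt{1-\gamma}X+N',\\
Y_2&=\sqrt\gamma J+\sqrt{1-\gamma}J',& Z_1&=rZ_2+\sqrt{1-r^2}Z'.
\end{align*}
Then $Y_2$ is a sufficient statistic of $(J,J')$ for $M$. We call $T$ a \emph{side observation} if $(M,T)$ is independent of $(N,N',Z')$.

\subsubsection{Second moments}
Suppose $\theta>0$. Since $a\geq1$, we have $I(M_2;Y_2|M_1)\leq I(M_2;Y_1|M_1)$. Fano's inequality then gives
\begin{align}
\tfrac12\log\Sigma\lesssim I(M;Y_1)\leq\Cg(\|S+aX\|^2).\label{eq:sum}
\end{align}
By the power constraints and the Cauchy--Schwarz inequality,
\begin{align}
\langle S,X_0\rangle=\langle S,X\rangle\gtrsim w,\qquad \|X_0\|^2\gtrsim\alpha P_2,\qquad\|V\|^2\lesssim p.\label{eq:mom}
\end{align}

\subsubsection{Estimation error}
Let $T$ be a side observation with
\begin{align}
I(M;Y_1|Y_2,T)\gtrsim\Delta.\label{eq:T}
\end{align}
Put $\phi(z)=\mmse(S+zX|Y_2,T)$, $d_1=\sigma^2/(1+x)$, $z_1=\xi-\theta\geq0$ and $z_2=a-r$. We have
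\begin{align*}
(a+\theta)(1+P_2)\geq\sqrt{\Sigma(1+P_2)}\geq1+\sqrt{(\Sigma-1)P_2}\geq1+w+aP_2,
\end{align*}
and therefore $z_2-z_1\geq1-r>0$.

In the reference model, $S^*+zX^*$ has variance $(1+zt)^2d_1$ given $(U^*,Y_2^*)$. By \eqref{eq:orth}, its estimation error for $z=z_1$ is $\Phi$. Use the estimator $\xi Y_2$ for the actual code, together with \eqref{eq:mom} if $\theta>0$. This gives
\begin{align*}
\phi(z_1)\leq\|S-\theta X\|^2+\xi^2\lesssim E\Phi^2=(1+z_1t)^2d_1.
\end{align*}
Next, $Y_1-rY_2=S+z_2X+\sqrt{1-r^2}Z'$, so \eqref{eq:G} yields
\begin{align}
I(M;Y_1|Y_2,T)\leq\Cg\big(\phi(z_2)/(1-r^2)\big).\label{eq:sato}
\end{align}
Since $\Delta=\Cg((g^2-t^2)d_1)$, we obtain
\begin{align*}
\phi(z_2)\gtrsim(1-r^2)(g^2-t^2)d_1=(1+z_2t)^2d_1.
\end{align*}
By the triangle inequality, $\sqrt{\phi(z_2)}-\sqrt{\phi(z_1)}\leq(z_2-z_1)\sqrt{\mmse(X|Y_2,T)}$. Hence
\begin{align}
\mmse(X|Y_2,T)\gtrsim t^2d_1=\frac x{1+x}.\label{eq:mm}
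\end{align}
Now \eqref{eq:S} gives
\begin{align}
I(M;J'|J,T)\gtrsim\Cg(x)-\Cg(\gamma x),\qquad I(M;Y_2|T)\gtrsim\Cg(x).\label{eq:two}
\end{align}

\subsubsection{The cognitive rate}
Fano's inequality gives
\begin{align}
\Cg(P_2)+\Delta\lesssim I(M_2;Y_2)+I(M;Y_1|M_2)\leq I(M;Y_2)+I(M;Y_1|Y_2,M_2).\label{eq:fano}
\end{align}
Thus $T=M_2$ satisfies \eqref{eq:T}. Because the messages are independent,
\begin{align}
I(M_2;Y_2)=I(M_2;J|M_1)-I(M_1;M_2|J)+I(M;J'|J)-I(M;J'|J,M_2).\label{eq:four}
\end{align}
The first term is $\lesssim\Cg(\gamma p)$, by \eqref{eq:G} and \eqref{eq:mom}, or trivially if $\gamma=0$. The second mutual information is nonnegative. The third is at most $\Cg(P_2)-\Cg(\gamma P_2)$, because $\mmse(X|J)\leq P_2/(1+\gamma P_2)$. The fourth is bounded below in \eqref{eq:two}. By \eqref{eq:id1}, these four bounds give $I(M_2;Y_2)\lesssim R_2(\alpha)$, as required.

\subsubsection{The region}
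The functions in \eqref{eq:pair} are continuous, with $R_2(0)=\Cg(P_2)$ and $R_2(1)=0$. Moreover, $R_\Sigma$ is increasing. This is clear where $\theta>0$. Where $\theta=0$, its derivative in $y=\sqrt{\alpha P_2}$ has the sign of $a\sqrt{P_1}(1-y^2)+y(a^2-1-P_1)$. This is positive, because $a^2-1-P_1\geq2a\sqrt{P_1}y$ there.

An achievable pair has $R_2\leq R_2(0)$ and, by the argument for \eqref{eq:sum}, $R_1+R_2\leq R_\Sigma(1)$. Take the least $\alpha$ with $R_1+R_2\leq R_\Sigma(\alpha)$. Either $\alpha=0$ or equality holds, so in both cases $R_2\leq R_2(\alpha)$. Increase $\alpha$ until $R_2(\alpha)=R_2$. Then $R_1\leq R_1(\alpha)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:low}}
Fix a binning point and a code sequence that achieves \eqref{eq:pair}, and keep the notation of Appendix C. Let $N_1,N_2,\ldots$ be further independent standard Gaussian vectors. Abbreviate
\begin{align*}
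f(O|F)=I(M;O|F,M_2),\qquad f(O)=I(M;O|M_2).
\end{align*}
This quantity obeys the chain rule. If $O$ is independent of $(F,F')$ given $M$, then $f(O|F,F')\leq f(O|F)$.

\begin{lem}\label{lem:str}
The following statements hold.
\begin{enumerate}
\item[(a)] The second moments of $(S,X)$ converge to those of $(S^*,X^*)$. Also $\|X_0-cS\|\to0$, $\mmse(U|Y_2,M_2)\to0$, and
\begin{align*}
I(M_2;J|M_1)\simeq\Cg(\gamma p),\qquad I(M_1;M_2|J)\simeq0,\qquad I(M;J)\simeq\Cg(\gamma P_2).
\end{align*}
\item[(b)] Let $\epsilon=\epsilon_n\to0$ be any positive sequence with $\mmse(U|Y_2,M_2)/\epsilon\to0$, and put $\tilde U=U+\sqrt\epsilon N_1$. Then
\begin{align*}
f(\tilde U)\simeq I_0,\qquad f(\tilde U|J)\simeq0,\qquad f(J|\tilde U)\simeq\Cg(\gamma x).
\end{align*}
\item[(c)] If $(\tilde U,T)$ is a side observation, then
\begin{align*}
1+g_0\mmse(S|J,\tilde U,M_2,T)\gtrsim(1+g_0d)\,e^{-2f(T|\tilde U)}.
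\end{align*}
\end{enumerate}
\end{lem}

\begin{proof}
(a) All four bounds applied to \eqref{eq:four} must be asymptotically tight. Since $\gamma>0$, the first forces $\|V\|^2\to p$. With \eqref{eq:mom}, this gives $\|X_0\|^2\to\alpha P_2$ and
\begin{align*}
\|X_0-cS\|^2\lesssim\alpha P_2-2cw+c^2P_1=0.
\end{align*}
The second moments therefore converge.

The fourth bound forces asymptotic equality in \eqref{eq:mm} for $T=M_2$, and hence in the bounds on $\phi(z_1)$ and $\phi(z_2)$. A quadratic is determined by two values and its leading coefficient, so $\phi(z)\to(1+zt)^2d_1$ for every $z$. Taking $z=-1/t$ gives $\mmse(U|Y_2,M_2)\to0$.

Finally, \eqref{eq:sato} and \eqref{eq:fano} now give $I(M;Y_2)\simeq\Cg(P_2)$. Subtracting $I(M;J'|J)$ gives $I(M;J)\simeq\Cg(\gamma P_2)$.

(b) By part (a), its proof and \eqref{eq:id1},
\begin{align*}
f(J)\simeq I_0+\Cg(\gamma x),\qquad f(Y_2)\simeq I_0+\Cg(x).
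\end{align*}
By \eqref{eq:G}, $f(\tilde U|Y_2)\simeq0$. The chain rule then shows that $T=(M_2,\tilde U)$ also satisfies \eqref{eq:T}. Using \eqref{eq:two} for this $T$,
\begin{align*}
f(\tilde U|J)\simeq f(J'|J)-f(J'|J,\tilde U)\lesssim0,\qquad
f(\tilde U)\simeq f(Y_2)-f(Y_2|\tilde U)\lesssim I_0.
\end{align*}
Linear estimation of $X$ from $\tilde U$ and \eqref{eq:G} give $f(J|\tilde U)\lesssim\Cg(\gamma x)$. The last two bounds are tight, because $f(\tilde U)+f(J|\tilde U)\geq f(J)$.

(c) Let $F=(J,\tilde U,M_2,T)$. Fano's inequality gives $f(Y_1)\gtrsim R_1(\alpha)$. By part (b) and \eqref{eq:id2},
\begin{align*}
I(M;Y_1|F)\geq f(Y_1)-f(\tilde U)-f(T|\tilde U)-f(J|\tilde U)\gtrsim\Cg(g_0d)-f(T|\tilde U).
\end{align*}
On the other hand,
\begin{align*}
Y_1-r\sqrt\gamma J=\frac{g_0}gS+(a-r\gamma)U+(Z_1-r\sqrt\gamma N).
\end{align*}
The last term is white Gaussian with variance $g_0/g^2$ and is independent of $(M,F)$. Since $\mmse(U|F)\leq\epsilon$, \eqref{eq:G} gives $I(M;Y_1|F)\lesssim\Cg(g_0\mmse(S|F))$.
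\end{proof}

Now suppose that the codes have binning rate at most $R_0$, with $X=A+G$. Then $H(G|M_2)\leq R_0$. Since the messages are independent,
\begin{align*}
I(M_1;G)\leq R_0,\qquad f(G|\tilde U)\leq R_0.
\end{align*}
Apply Lemma \ref{lem:ot} with $Q=M_1$, constant $F$, and
\begin{align*}
D=\sqrt\gamma(X_0-A),\qquad\Xi=\sqrt\gamma V+N,\qquad O=\sqrt\gamma G+N.
\end{align*}
By Lemma \ref{lem:str}(a), both $\|\Xi\|^2$ and $e^{2h(\Xi|M_1)}/(2\pi e)$ tend to $1+\gamma p$. The vector $O$ is a noisy version of $G$, and $\sqrt\gamma V=\sqrt\gamma G-D$. Therefore
\begin{align*}
\gamma\mmse(V|G)=\mmse(D|G)\leq\mmse(D|O)\lesssim(1+\gamma p)(1-e^{-2R_0}).
\end{align*}
Since $\|\lambda S-(\tilde U-V)\|\to0$, it follows that
\begin{align*}
g_0\mmse(S|\tilde U,G)\lesssim L(1-e^{-2R_0}),\qquad L=\frac{g_0(p+1/\gamma)}{\lambda^2}.
\end{align*}
Lemma \ref{lem:str}(c) with $T=G$ now gives
\begin{align*}
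1+L(1-e^{-2R_0})\geq(1+g_0d)e^{-2R_0}.
\end{align*}
Thus $e^{2R_0}\geq1+g_0d/(1+L)$, which is \eqref{eq:low}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:exact}}
The upper bounds follow from Theorem \ref{thm:ach}, and only binning points need a converse. Continue with the codes of Appendix D. Put $W=gS+N_2$ and $v=1+\gamma P_2$.

For $K\in\{J,W\}$, the reference counterpart $K^*$ equals $\mu_KU^*$ plus independent Gaussian noise of variance $v_K$. Here $\mu_K>0$, $v_J=1+\gamma x$ and $v_W=1+g^2\sigma^2$. Define
\begin{align*}
I_J&=I_0,& I_W&=I(U^*;W^*)=\Cg(g^2P_1)-\Cg(g^2\sigma^2)\leq I_0,\\
\eta&=kP_1+\frac{k(1+kP_1)}{g_0},& \Lambda_K&=\frac{4\eta v\mu_K^2}{v_K\mu_J^2}.
\end{align*}
We prove that
\begin{align}
\Lambda_K\leq1\quad\Longrightarrow\quad R_0\geq I_K.\label{eq:crit}
\end{align}

\subsubsection{Replacing interference by Gaussian noise}
This step follows the method of \cite{PW}. The vector $W+a\tilde U$ is $S+aX$ plus Gaussian noise of variance $1+a^2\epsilon$. Hence $f(W,\tilde U)\geq f(Y_1)-\Cg(a^2\epsilon)$. With Lemma \ref{lem:str}(b), this shows that $f(K|\tilde U)\gtrsim\frac12\log v_K$ for both choices of $K$.

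We also have $\|K-\mu_K\tilde U\|^2\to v_K$. The law of $K-\mu_K\tilde U$ given $(\tilde U,M_2)$ therefore has vanishing average $\KL$ from $\Gamma_{v_K}$. Put
\begin{align*}
\Theta_K=\mu_KU+\sqrt{v_K}N_3.
\end{align*}
By Talagrand's inequality and the convexity of $\mathcal W^2$, the laws of $K$ and $\Theta_K$ are at vanishing $\mathcal W$ distance. This holds both unconditionally and on average given $M_2$. By (T3),
\begin{align*}
h(\Theta_K)\simeq h(K),\qquad h(\Theta_K|M_2)\simeq h(K|M_2).
\end{align*}

For $K=J$ we obtain $f(\Theta_J)\simeq I_0$ and $\KL(P_{\Theta_J}\|\Gamma_v)\to0$. For $K=W$ we obtain $I(M_2;\Theta_W)\simeq I(M_2;W)=0$. Since $I(U^*;W^*)\leq I_0\leq I(U^*;J^*)$, the channel from $U$ to $\Theta_W$ is a degraded version of the one to $\Theta_J$. By data processing, $\Theta_W$ has vanishing $\KL$ from its Gaussian reference law. Hence $f(\Theta_W)\simeq I(M;\Theta_W)\simeq I_W$.

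The pair $(\tilde U,\Theta_K)$ is equivalent to one observation of $U$ with noise variance $\epsilon(1+o(1))$. Lemma \ref{lem:str}(b) applies to that observation, so
\begin{align}
f(\tilde U|\Theta_K)\simeq I_0-I_K.\label{eq:res}
\end{align}

\subsubsection{Gain and cost of the offset}
Let $B=A-tS$. This is a function of $M_1$, and $U=B+G$. Put
\begin{align*}
\tilde B=B+\sqrt\epsilon N_4,\qquad u=f(\tilde U|G)=f(\tilde B|G),\qquad y=f(\tilde B|\tilde U).
\end{align*}
The vector $\tilde B+G$ is a second noisy copy of $U$. Lemma \ref{lem:str}(b), applied with $\epsilon$ and with $\epsilon/2$, gives $f(\tilde B+G|\tilde U)\simeq0$. Hence $f(\tilde B|G,\tilde U)\simeq0$ and $y\lesssim f(G|\tilde U)$. By the chain rule,
\begin{align*}
R_0\geq f(G)=f(\tilde U)+f(G|\tilde U)-u\gtrsim I_0+y-u.
\end{align*}
To prove \eqref{eq:crit}, it suffices to show $u\lesssim y+I_0-I_K$. We may restrict attention to block lengths with $u\geq y$. For these,
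\begin{align}
I(\tilde B;G,M_2)=I(M;\tilde B)-u\leq I(M;\tilde B)-y=I(\tilde B;\tilde U,M_2)\triangleq i.\label{eq:i}
\end{align}

\subsubsection{A bound on $i$}
Let $j=I(\tilde B;J)$. By the chain rule and Lemma \ref{lem:str},
\begin{align*}
i\leq j+I(M_1;M_2|J)+f(\tilde U|J)\simeq j.
\end{align*}
Moreover,
\begin{align*}
j=I(M_1;J)-I(M_1;J|\tilde B)\simeq\Cg(kP_1)-I(M_1;J|\tilde B).
\end{align*}
Put $d'=\mmse(S|J,\tilde B)$. Lemma \ref{lem:ot} with $Q=M_1$, $F=\tilde B$, $D=\sqrt\gamma X_0$ and $O=J$ gives $e^{-2I(M_1;J|\tilde B)}\lesssim1-kd'$. Since $(1+kP_1)(1-kd)=1$,
\begin{align*}
2j\leq e^{2j}-1\lesssim k(1+kP_1)(d-d').
\end{align*}
Lemma \ref{lem:str}(c) with $T=\tilde B$ gives
\begin{align*}
d-d'\lesssim(d+1/g_0)(1-e^{-2y})\leq2(d+1/g_0)y.
\end{align*}
Combining these bounds,
\begin{align}
i\lesssim\eta y.\label{eq:sdpi}
\end{align}

\subsubsection{Estimating $U$ from $G$}
Let
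\begin{align*}
O=\Theta_J-\mu_J\tilde B=\mu_JG+\sqrt{v_J}N_3-\mu_J\sqrt\epsilon N_4.
\end{align*}
By \eqref{eq:i}, $I(\tilde B;O)\leq I(\tilde B;G)+\Cg(\mu_J^2\epsilon/v_J)\lesssim i$. For large $n$, $\Theta_J$ is a noisier observation of $U$ than $\tilde U$, so $I(\tilde B;\Theta_J)\leq i$ as well.

Let $\psi$ be the gradient of a convex function with $\psi(O)\sim\Gamma_v$. Given $\tilde B$, the vectors $\Theta_J$ and $\psi(\Theta_J-\mu_J\tilde B)$ are optimally coupled by (T1). Bound their $\mathcal W$ distance by passing through $\Gamma_v$, apply Talagrand's inequality twice, and average over $\tilde B$. This gives
\begin{align*}
\|\Theta_J-\psi(O)\|^2\leq4v\big[I(\tilde B;\Theta_J)+\KL(P_{\Theta_J}\|\Gamma_v)+I(\tilde B;O)\big]\lesssim8vi.
\end{align*}
The vector on the left differs from $\mu_J\tilde B$ by a function of $O$. Also $\|\tilde B-B\|\to0$, and $B\to G\to O$ is a Markov chain. Therefore
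\begin{align*}
\mmse(U|G)=\mmse(B|G)\leq\mmse(B|O)\lesssim8vi/\mu_J^2.
\end{align*}
With \eqref{eq:G}, \eqref{eq:res} and \eqref{eq:sdpi}, we conclude that
\begin{align*}
u\leq f(\Theta_K|G)+f(\tilde U|\Theta_K)\lesssim\frac{\mu_K^2}{2v_K}\mmse(U|G)+I_0-I_K\lesssim\Lambda_Ky+I_0-I_K.
\end{align*}
This proves \eqref{eq:crit}.

\subsubsection{The two parameter ranges}
For part 1, the hypothesis and \eqref{eq:theta} give $\theta(1+P_2)\leq w/6$. Hence $\xi\geq5w/6$ and $\zeta\triangleq\gamma(1+P_2)\leq1/5$. We have $kP_1\leq\gamma P_2$, $k(1+kP_1)=\gamma t^2v$ and $g_0\geq(1-\gamma)t^2$, so $\eta\leq\zeta/(1-\gamma)$. Thus
\begin{align*}
\Lambda_J\leq4\eta v\leq4\zeta\Big(1+\frac\zeta{1-\gamma}\Big)\leq\frac{4\zeta}{1-\zeta}\leq1,
\end{align*}
and \eqref{eq:crit} gives $R_0\geq I_0$.

For part 2, write
\begin{align*}
\Lambda_W=4\eta\,\frac{e^{2I_W}-1}{1-e^{-2I(U^*;J^*)}}.
\end{align*}
Here $e^{2I_W}-1\leq e^{2I_0}-1\leq\tau$. Since $kP_1\leq\tau$ and $g_0\geq1$, we have $\eta\leq\tau(1+(1+\tau)/P_1)$. By the proof of Theorem \ref{thm:half}, $I(U^*;J^*)=I_0+\Cg(\gamma p)\to\infty$ as $P_2\to\infty$. Hence $\Lambda_W\leq1$ for large $P_2$, and $R_0\geq I_W$. Finally,
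\begin{align*}
I_0-I_W=\frac12\log\frac{e^{2I_0}+g^2P_1}{1+g^2P_1}\leq\Cg(\tau/P_1),
\end{align*}
which completes the proof. \hfill$\square$

\end{document}
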